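\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{braket}
\usepackage[colorlinks=true,citecolor=cyan]{hyperref}
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\br}{\underline{R}}

\title{Quantum Arithmetic Circuits over Large Prime Fields\\ Cannot Beat the Matrix Multiplication Exponent}
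\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that quantum computation does not lower the arithmetic exponent of matrix multiplication over large prime fields. Our circuits act on registers holding elements of $\F_p$. They can add, multiply, divide, compare, read binary digits, and apply the quantum Fourier transform, all under the control of qubits on which computation is free. For every $n$ and every prime $p \ge p_0(n)$, such a circuit needs size at least $n^\omega/8$ to multiply $n \times n$ matrices, where $\omega$ is the classical exponent over $\CC$. Computing $\det(\bv A)$ or $\tr(\bv A^3)$ likewise needs size $\Omega(n^\omega)$. The threshold $p_0(n)$ is not explicit.

For circuits without division we prove a general dequantization theorem with an explicit threshold. If a circuit of size $s$ computes a polynomial map of degree $d$ with constant probability, and $\log p \ge C s\log(ds)$ for an absolute constant $C$, then a classical arithmetic circuit of size $O(s)$ computes the map exactly. Each quantum query to a polynomial of degree at most $d$ becomes one classical query for its value and gradient. In this model, therefore, a quantum reduction gains nothing beyond the gradient computation used by Doney and Musco \cite{DM25}. Our theorems count operations on long words, and do not bound bit complexity over fields of size $\poly(n)$.
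\end{abstract}

\section{Introduction}\label{sec:intro}

Doney and Musco \cite{DM25} used the Bernstein-Vazirani algorithm \cite{BV97} to reduce matrix multiplication to $\det(\bv A)$, $\tr(\bv A^3)$, and other problems with a scalar output. Their reductions are quantum. They explain why these problems cost $n^\omega$, where $\omega \le 9/4$ \cite{Ope26}, only if matrix multiplication itself costs $n^\omega$ on a quantum computer. The reductions also give a reason to doubt this, since they show Fourier sampling extracting $n^2$ field elements from a single scalar evaluation. Could a more elaborate sequence of Fourier transforms and field operations multiply matrices faster than every classical algorithm?

\smallskip

\noindent\textbf{Lower Bounds for Quantum Matrix Multiplication.} Existing techniques say little about this question. Query lower bounds cannot exceed the input size $O(n^2)$. The tradeoff $T = \Omega(n^3/\sqrt S)$ of Beame, Kornerup, and Whitmeyer \cite{BKW24} falls to the same level once the space $S$ can hold the input. For circuits with no internal Hadamard or Fourier gates, minimizing the number of non-Clifford gates is a tensor decomposition problem \cite{HC19,KGP26}. When those gates are allowed, bounds such as the stabilizer nullity \cite{BCHK20} still apply, but are at most linear in the number of inputs and outputs. We know of no earlier bound in terms of $\omega$ for circuits that freely interleave multiplications and Fourier transforms.

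\smallskip

\noindent\textbf{Algebraic Quantum Circuits.} The exponent $\omega$ is defined by counting field operations, so it is natural to count the same operations in the quantum setting. Bacon, van Dam, and Russell \cite{BvDR08} introduced circuits built from addition, multiplication, and the Fourier transform over a finite ring or field. Using the path sums of \cite{DHH05}, they showed that acceptance probabilities tend to $0$ or $1$ as the ring or field grows, and derived a least action principle modulo prime powers. Circuits of this kind without multiplication gates can be simulated classically \cite{BvDR08,VdN13}. With multiplication gates, their amplitudes are cubic exponential sums in many variables.

\subsection{Tight Lower Bounds for Quantum Arithmetic Circuits}

We work with an extension of the model of \cite{BvDR08}, which we call a \emph{quantum arithmetic circuit} (\Cref{def:circuit}). It adds inversions, comparisons, access to binary digits, quantum random access, and free computation on any number of qubits. Our first result bounds the number of nonlinear gates in such a circuit by a classical quantity, the border rank $\br$ over $\CC$. Below, $D^3T(\bv v)$ is the tensor of third partial derivatives of $T$ at $\bv v$.

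\begin{theorem}\label{thm:lower}
Let $F = (F_1,\ldots,F_r)$ be polynomials in $N$ variables with integer coefficients, and let $T(\bv u,\bv z) = \sum_i z_i F_i(\bv u)$. For every $s$ there is a $p_0 = p_0(F,s)$ such that the following holds for all primes $p \ge p_0$. Suppose a quantum arithmetic circuit over $\F_p$, of size at most $s$ and without oracle gates, outputs $F(\bv u)$ with probability at least $p^{-1/5}$ on a uniformly random input $\bv u$. Then its number $\mu$ of multiplication and inversion gates satisfies
\[
\mu \ \ge\ \tfrac18\, \br\big(D^3T(\bv v)\big) \qquad \text{for every } \bv v \in \CC^{N+r}.
\]
\end{theorem}

For matrix multiplication, $T$ is the trilinear form $\tr(\bv{ABC})$. This determines the exponent of the main problems in \cite{DM25} in our model.

\begin{corollary}\label{cor:omega}
For every $n$ there is a $p_0(n)$ such that, for all primes $p \ge p_0(n)$, a quantum arithmetic circuit over $\F_p$ without oracle gates that succeeds with probability at least $2/3$ on a uniformly random input has size at least
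\begin{itemize}
\item $n^\omega/8$, if it computes $\bv{AB}$ or $\tr(\bv{ABC})$ for $n \times n$ matrices;
\item $\lfloor n/3\rfloor^\omega/8$, if it computes $\tr(\bv A^3)$ or $\det(\bv A)$, for general or for symmetric $n \times n$ matrices.
\end{itemize}
For every $\eta > 0$, size $O(n^{\omega+\eta})$ suffices for each of these problems once $p$ is large enough.
\end{corollary}

The corollary says that the quantum and classical exponents are equal. It leaves open whether their common value is $2$.

Without inversion gates we can say much more. The quantum circuit can be converted into a classical one of proportional size, and the conversion also applies to reductions that query an oracle.

\begin{theorem}\label{thm:dequant}
There is an absolute constant $C$ with the following property. Let $d \ge 2$ and let $F$ be a polynomial map over $\F_p$ of degree at most $d$. Consider a quantum arithmetic circuit of size $s$ with no inversion gates, $\mu$ multiplication gates, and $t$ oracle gates for polynomials of degree at most $d$. Suppose that it outputs $F(\bv u)$ on a uniformly random input $\bv u$ with probability at least
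\[
(ds\log p)^{Cs}/p.
\]
Then $F$ is computed exactly by a division-free classical arithmetic circuit over $\F_p$ of size $O(s)$, with at most $3\mu$ nonscalar multiplications and at most $t$ oracle calls. Each call returns the value and gradient of the corresponding oracle polynomial at one point.
\end{theorem}

For constant success probability, the hypothesis holds once $\log p \ge C's\log(ds)$ for a suitable constant $C'$. At that word length, classical arithmetic circuit lower bounds transfer to division-free quantum circuits with a constant factor loss. For example, the bound of \cite{BS83} shows that they need size $\Omega(N\log N)$ to compute $\sum_{i \le N} u_i^N$ when $\log p \ge N\log^3 N$.

Doney and Musco compare their reduction to the Baur-Strassen theorem on gradients \cite{BS83}, and ask for a general quantum counterpart of that theorem. \Cref{thm:dequant} goes in the opposite direction: under its hypotheses, gradients are all that a quantum reduction can use.

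Some condition on $p$ is necessary in our model. With $O(\log p)$ gates, a circuit can copy all digits of two registers to the qubits, multiply them there for free, and write back the result. So the word length in \Cref{thm:dequant} is optimal up to the factor $\log(ds)$. In particular, neither theorem applies to the $O(\log n)$-bit entries considered in \cite{DM25}. They do apply to any algorithm in our model whose operation count is independent of $p$.

\subsection{Proof Summary}

Both proofs first remove the qubits. This multiplies the success probability by at least $(s\log p)^{-O(s)}$, a loss that we can afford.

For \Cref{thm:dequant}, we give each register a classical position and a classical momentum. Arithmetic gates update the positions as usual and update the momenta by the rule of backpropagation. Fourier gates exchange the two. We call this classical circuit the \emph{shadow}. To show that it is correct, we build a doubled quantum circuit with an extra register $a$ in uniform superposition. For $a \ne 0$ it runs two Galois conjugates of the original circuit, and for $a = 0$ it runs the shadow. We then prove an exact zero-one law: a register takes a given value either with probability $1$ or with probability at most $d^{O(s)}/p$. Correctness for all $a \neq 0$ thus forces correctness for $a = 0$.

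The shadow is the classical limit familiar from mechanics, and the doubling is modeled on the tangent groupoid \cite{Con94}. The closest result we know is that of Belov-Kanel and Kontsevich \cite{BK05}, who show that tame automorphisms of the complex Weyl algebra satisfy the same relations as their classical counterparts. Their theorem concerns exact identities between differential operators, while we must handle measurement outcomes over a finite field.

Inversion gates are not polynomial, so \Cref{thm:lower} needs another argument. We run the idea of \cite{DM25} backwards: a circuit for $\bv{AB}$ can imprint $\tr(\bv{ABC})$ on a phase. This gives an exponential sum that correlates with that phase, and whose exponent $\Phi$ has only $2\mu$ cubic terms. By Deligne's theorem, two exponential sums are nearly orthogonal unless their exponents share a critical value, possibly attained at infinity. It follows that $\tr(\bv{ABC})$ is a critical value of $\Phi$, up to an additive constant. Differentiating this relation three times gives a border rank decomposition.

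\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $p$ is prime, $e(x) = \exp(2\pi i x/p)$, and logarithms have base $2$. Bold letters denote vectors and matrices. A complex tensor has border rank at most $R$ if it lies in the Zariski closure of the tensors of rank at most $R$. We use two standard facts. The $n \times n$ matrix multiplication tensor has border rank at least $n^\omega$ \cite{Bin80}, and $\omega$ is the same over $\Q$ and $\CC$ \cite[Chapter 15]{BCS97}.

For $f \in \F_p[w_1,\ldots,w_k]$ and $\lambda \in \F_p^*$, let $S_f(\lambda) = \sum_{\bv w \in \F_p^k} e(\lambda f(\bv w))$. For functions on $\F_p^*$ we write $\langle S,S'\rangle = \E_{\lambda \ne 0}\, S(\lambda)\overline{S'(\lambda)}$ and $\norm{S}^2 = \langle S,S\rangle$.

\subsection{Computational Model}

\begin{definition}[Quantum Arithmetic Circuit]\label{def:circuit}
A quantum arithmetic circuit over $\F_p$ acts on $m \ge 2$ registers $x_1,\ldots,x_m$, each with basis $\{\ket x : x \in \F_p\}$, and on any finite number of qubits. It has the following gates, each of which may be controlled by a qubit.
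\begin{enumerate}
\item Affine: $x_i \gets x_i + cx_j + c'$, for $j \ne i$ and arbitrary constants $c,c' \in \F_p$.
\item Multiplication: $x_i \gets x_i \pm x_jx_k$, for $j,k \ne i$.
\item Inversion: $x_i \gets x_i \pm x_j^{-1}$, for $j \neq i$, with $0^{-1} = 0$.
\item Fourier: $\ket x \mapsto p^{-1/2}\sum_{x'} e(\pm xx')\ket{x'}$ on one register.
\item Test: flip a qubit if $x_i = 0$, or if $x_i < x_j$, or if a specified binary digit of $x_i$ is $1$. Here field elements are read as integers in $[0,p)$.
\item Random access: swap $x_1$ with the register whose index is stored in specified qubits.
\item Oracle (when permitted): $x_i \gets x_i \pm g(\bv x)$, for a given polynomial $g$ not involving $x_i$.
\end{enumerate}
Arbitrary unitaries on the qubits may be applied between gates at no cost. The \emph{size} is $m$ plus the number of gates, where an oracle gate counts once for each register it touches. The input occupies the first registers, everything else starts at zero, and specified output registers are measured at the end.
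\end{definition}

Garbage may be left in the other registers. Intermediate measurements can be deferred by copying.

A \emph{shear} is an uncontrolled gate $x_i \gets x_i + g(\bv x)$, where $g$ is a polynomial not involving $x_i$. Its degree is that of $g$. A \emph{plain circuit} has no qubits and consists of shears and Fourier gates. Three useful operations take $O(1)$ affine and Fourier gates. Negation is the square of a Fourier gate. A swap is three affine gates and a negation. The phase $\ket x \mapsto e(cx)\ket x$ is a shift conjugated by a Fourier gate.

A \emph{partial inversion} is the contraction that acts as an inversion gate on basis states with $x_j \ne 0$ and sends the other basis states to zero. Let $W$ be a product of shears, Fourier gates, and partial inversions. For $\lambda \in \F_p^*$, we obtain $W_\lambda$ by replacing $e(\pm xx')$ with $e(\pm\lambda xx')$ in each Fourier gate. The modified gates are unitary, so $W_\lambda$ has operator norm at most $1$.

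\subsection{Generalized Critical Values}\label{sec:critical}

\begin{definition}[Generalized Critical Values]\label{def:critical}
Let $f$ be a polynomial in $k$ variables over an algebraically closed field. The set $\K(f)$ consists of all $c$ such that $(c,\bv 0,\bv 0)$ lies in the Zariski closure of the image of
\[
\bv w \mapsto \big(f(\bv w),\ (\partial_j f(\bv w))_{j},\ (w_i\,\partial_j f(\bv w))_{i,j}\big).
\]
For $f$ over $\F_p$, we take $\K(f)$ inside the algebraic closure $\overline{\F}_p$.
\end{definition}

Over $\CC$, these are the critical values of $f$ together with the limits of $f$ along sequences with $\norm{\bv w} \to \infty$ and $\norm{\bv w}\norm{\nabla f(\bv w)} \to 0$. We need the following known result; see also the account in \cite{JK14}.

\begin{theorem}[\cite{Par95,JK03}]\label{thm:fibration}
For a complex polynomial $f$, the set $\K(f)$ is finite, and $f : \CC^k \to \CC$ is a locally trivial fibration over $\CC \setminus \K(f)$.
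\end{theorem}

Fix $k$ and a bound on $\deg f$. By B\'ezout's inequality, the closure in \Cref{def:critical} is cut out by polynomials of bounded degree, in every characteristic \cite{Hei83}. So $c \in \K(f)$ holds exactly when every polynomial of that degree that vanishes on the image also vanishes at $(c,\bv 0,\bv 0)$. This is a first-order condition. By quantifier elimination, it is equivalent over all algebraically closed fields to one fixed Boolean combination of integer polynomial equations in $c$ and the coefficients of $f$. We will also use the Lefschetz principle: a first-order sentence in the language of rings has the same truth value in $\CC$ as in $\overline{\F}_p$ for all large $p$.

\subsection{Two Estimates for Exponential Sums}

All of our uses of $\ell$-adic cohomology are contained in the next two statements, which we prove in \Cref{app:sums}. The first is an exact and quantitative counterpart of the limiting zero-one law in \cite{BvDR08}.

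\begin{theorem}[Zero-One Law]\label{thm:zeroone}
There is an absolute constant $C_0$ such that the following holds. Let $W$ be a plain circuit of size $s$ whose shears have degree at most $d$, where $d \ge 2$. When $W\ket{\bv 0}$ is measured, the probability that a given register is zero is either exactly $1$ or at most $d^{C_0s}/p$.
\end{theorem}

\begin{theorem}[Near Orthogonality]\label{thm:orth}
For all $k,d$ there is a constant $B$ such that the following hold for all primes $p \ge B$ and all $f,g \in \F_p[w_1,\ldots,w_k]$ of degree at most $d$.
\begin{enumerate}
\item[(a)] $|\K(f)| \le B$.
\item[(b)] $|S_f(1)| \le B\norm{S_f}$.
\item[(c)] If $\K(f) \cap \K(g) = \emptyset$, then $|\langle S_f,S_g\rangle| \le Bp^{-1/2}\norm{S_f}\norm{S_g}$.
\end{enumerate}
\end{theorem}

The second theorem assumes no smoothness of $f$ or $g$. This matters because the polynomials arising from circuits can be very singular.

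\section{Main Results}\label{sec:main}

\Cref{sec:reductions} gives four reductions, which we combine in \Cref{sec:proofs}. For a map $F$, let $\Pi_{\bv u}$ be the projector onto the basis states whose output registers hold $F(\bv u)$.

\subsection{Reductions to Classical Algebraic Computation}\label{sec:reductions}

We begin by eliminating the qubits and all gates that involve them.

\begin{proposition}[Removing the Qubits]\label{prop:qubits}
Suppose a circuit of size $s$ outputs $F(\bv u)$ with probability $\epsilon$ for uniformly random $\bv u$. Then there is a product $W$ of size $O(s)$, consisting of uncontrolled affine, multiplication, oracle, and Fourier gates and partial inversions, such that
\[
\E_{\bv u}\,\norm{\Pi_{\bv u}W\ket{\bv u,\bv 0}}^2 \ \ge\ \epsilon\,(s\log p)^{-O(s)}.
\]
Each multiplication, oracle, or inversion gate of the circuit occurs at most once in $W$, with inversions becoming partial inversions. All other gates of $W$ are affine or Fourier gates.
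\end{proposition}

\begin{proof}
We write each gate as $\sum_j \alpha_j\, Q_j \otimes W_j$, where $Q_j$ is a contraction on the qubits, $W_j$ is a product of $O(1)$ gates of the allowed kinds, and the weight $\sum_j|\alpha_j|$ is $O(s + \log^2 p)$.

A test with predicate $P$ equals $I + (X - I)\otimes P$, where $X$ flips the qubit. Expanding $P$ in the characters $e(cx_i + c'x_j)$ gives the required form, so it is enough to bound the $\ell_1$ norm of the Fourier coefficients of $P$. For $x_i = 0$ this norm is $1$. Summing geometric series shows that, on $\{0,\ldots,p-1\}$, the functions $x/p$ and $\exp(2\pi i\theta x)$ have norm $O(\log p)$, uniformly in real $\theta$. Comparisons are covered by the identity
\[
\bv 1[x < y] = \big((x - y \bmod p) - x + y\big)/p.
\]
A binary digit is the indicator of an interval modulo a power of two that is at most $2p$. It is therefore a combination of functions $\exp(2\pi i\theta x)$ with weight $O(\log p)$, and has norm $O(\log^2p)$.

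An inversion is a partial inversion plus the projector onto $x_j = 0$. A random access gate is a sum of at most $m+1$ terms, each a qubit projector tensored with a swap or the identity. A control adds one identity term.

Multiplying out, the whole circuit equals $\sum_j \alpha_j\, Q_j\otimes W_j$ with weight $(s\log p)^{O(s)}$. The free qubit unitaries are absorbed into the $Q_j$. By Minkowski's inequality,
\[
\sqrt\epsilon \ \le\ \sum_j |\alpha_j| \left(\E_{\bv u}\,\norm{\Pi_{\bv u}W_j\ket{\bv u,\bv 0}}^2\right)^{1/2},
\]
so some $W_j$ satisfies the claim.
\end{proof}

Next we describe the classical circuit that replaces a plain one.

\begin{definition}[Shadow]
The shadow of a plain circuit is the bijection on pairs $(\bv x,\bxi) \in \F_p^m\times\F_p^m$ obtained gate by gate as follows.
\begin{itemize}
\item The shear $x_i \gets x_i + g(\bv x)$ becomes $x_i \gets x_i + g(\bv x)$ and $\bxi \gets \bxi - \xi_i\nabla g(\bv x)$.
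\item The Fourier gate with kernel $e(\pm xx')$ on register $i$ becomes $(x_i,\xi_i) \gets (\mp\xi_i,\pm x_i)$.
\end{itemize}
\end{definition}

As an example, take the Bernstein-Vazirani circuit for $\bv C \mapsto \tr(\bv{ABC})$, with all momenta initially zero. The phase kickback register is set to $-1$ and Fourier transformed, so its momentum becomes $-1$. The query then adds $\nabla_{\bv C}\,\tr(\bv{ABC}) = (\bv{AB})^T$ to the momenta of the $\bv C$ registers. The final inverse Fourier gates move this matrix into the positions.

\begin{proposition}[Plain Circuit to Shadow]\label{prop:shadow}
There is an absolute constant $C_1$ such that the following holds. Let $W$ be a plain circuit of size $s$ whose shears have degree at most $d$, where $d \ge 2$. Suppose that measuring $W\ket{\bv b}$, for a basis state $\ket{\bv b}$, gives $x_i = c$ with probability greater than $d^{C_1s}/p$. Then the shadow started at $(\bv b,\bxi)$ ends with $x_i = c$, for every $\bxi$.
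\end{proposition}

\begin{proof}
Adding constants does not change momenta. So, after adding $O(s)$ affine gates, we may assume $\bv b = \bv 0$ and $c = 0$. Note that the hypothesis implies $p > d^{C_1s}$.

By \Cref{thm:zeroone}, $W\ket{\bv 0}$ is supported on $x_i = 0$. Up to a common normalization, its amplitudes are sums of $p$th roots of unity. The amplitudes of $W_\lambda\ket{\bv 0}$ are obtained by applying the Galois automorphism $e(1) \mapsto e(\lambda)$ to these sums. Hence $W_\lambda\ket{\bv 0}$ is supported on $x_i = 0$ for every $\lambda \ne 0$.

We now build a plain circuit $W'$ on $2m+1$ registers $(a,\bv x,\bv y)$. It starts with a Fourier gate on $a$, which it never changes again. It replaces each shear $x_j \gets x_j + g(\bv x)$ of $W$ by the two shears
\[
x_j \gets x_j + g(\bv x), \qquad y_j \gets y_j + \frac{g(\bv x + a\bv y) - g(\bv x)}{a}.
\]
The quotient is a polynomial of degree at most $2d$ that equals $\nabla g(\bv x)\cdot\bv y$ at $a = 0$. It replaces each Fourier gate on register $j$ by the following map on $(x_j,y_j)$:
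\begin{equation}\label{eq:double}
\ket{x,y} \mapsto \frac1p\sum_{x',y'} e\big(\pm(xy' + yx' + ayy')\big)\ket{x',y'}.
\end{equation}
This is the shear $x \gets x + ay$, followed by a Fourier gate on each register and a swap. Thus $W'$ has size $O(s)$.

\smallskip
\noindent\emph{The case $a \neq 0$.} Change coordinates to $\bv x$ and $\tilde{\bv x} = \bv x + a\bv y$. The two shears apply the original shear to $\bv x$ and to $\tilde{\bv x}$ separately. The exponent in \eqref{eq:double} is $\pm(\tilde x\tilde x' - xx')/a$. So $W'$ acts as $W_{-1/a}\otimes W_{1/a}$, and ends with $x_i = 0$.

It follows that measuring $W'\ket{\bv 0}$ gives $x_i = 0$ with probability at least $1 - 1/p$. For $C_1$ large enough, this exceeds the threshold of \Cref{thm:zeroone} for $W'$. The probability is therefore exactly $1$, and $x_i = 0$ holds when $a = 0$ as well.

\smallskip
\noindent\emph{The case $a = 0$.} Use the orthonormal basis
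\[
[\bv x,\bxi] = \ket{\bv x}\otimes p^{-m/2}\sum_{\bv y} e(\bxi\cdot\bv y)\ket{\bv y}.
\]
A doubled shear sends $\bv y$ to $\bv y'$, where $y'_j = y_j + \nabla g\cdot\bv y$ and the other coordinates are unchanged. Since $\partial_jg = 0$, we have $\bxi\cdot\bv y = (\bxi - \xi_j\nabla g)\cdot\bv y'$. In \eqref{eq:double}, summing against $e(\xi y)$ forces $x' = \mp\xi$ and leaves the phase $e(\pm xy')$. So every gate permutes this basis exactly as the shadow does.

The initial state is $\ket{\bv 0}\ket{\bv 0} = p^{-m/2}\sum_{\bxi}[\bv 0,\bxi]$. The final state is thus the uniform superposition over the images of the pairs $(\bv 0,\bxi)$ under the shadow. It is supported on $x_i = 0$, so each of these images has $x_i = 0$.
\end{proof}

For circuits with inversions, we pass instead to a path sum and count its cubic terms. Let $P_{\bv z}$ multiply a basis state by $e(\bv z\cdot\bv x_{\mathrm{out}})$, where $\bv x_{\mathrm{out}}$ lists the output registers.

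\begin{proposition}[Circuit to Cubic Sum]\label{prop:cubic}
Let $W$ be a product of affine and Fourier gates and at most $\mu$ multiplications and partial inversions. There are integers $h,k$, bounded in terms of the size of $W$, and a polynomial $\Phi$ over $\F_p$ of degree at most $3$, such that for all $\bv u$, $\bv z$, and $\lambda \ne 0$,
\[
\bra{\bv u,\bv 0}W_\lambda^\dagger\, P_{\lambda\bv z}\,W_\lambda\ket{\bv u,\bv 0} = p^{-h}\sum_{\bv w\in\F_p^k} e\big(\lambda\,\Phi(\bv u,\bv z,\bv w)\big).
\]
The cubic part of $\Phi$ is a sum of at most $2\mu$ products of three linear forms.
\end{proposition}

\begin{proof}
Expand the matrix product, with summation variables for the register contents between consecutive gates. A Fourier gate contributes $p^{-1/2}e(\pm\lambda xx')$, and $P_{\lambda\bv z}$ contributes $e(\lambda\,\bv z\cdot\bv x_{\mathrm{out}})$. These exponents are quadratic. All remaining factors are indicators of equations $q = 0$ relating old contents $\bv x$ to new contents $\bv x'$. Write each as $p^{-1}\sum_\nu e(\lambda\nu q)$ with a fresh variable $\nu$.

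The only nonlinear $q$ are $x_i' - x_i \mp x_jx_k$ for a multiplication and $(x_i' - x_i)x_j \mp 1$ for a partial inversion. In both cases the cubic part of $\nu q$ is one product of three linear forms. Each gate occurs once in $W_\lambda$ and once in $W_\lambda^\dagger$.
\end{proof}

Our last reduction extracts a tensor decomposition from a critical value. At an ordinary critical point, the computation is the $2n+1$ rule of perturbation theory: third derivatives of the critical value depend only on first derivatives of the critical point. \Cref{def:critical} is strong enough to make the same computation work at infinity.

\begin{proposition}[Critical Value to Border Rank]\label{prop:border}
Let $\Phi(\bv v,\bv w)$ be a complex polynomial of degree at most $3$ whose constant tensor $D^3\Phi$ has rank at most $R$. Let $T(\bv v)$ be a polynomial and let $c \in \CC$. If $T(\bv v) + c \in \K(\Phi(\bv v,\cdot))$ for a Zariski dense set of $\bv v$, then $\br(D^3T(\bv v)) \le R$ for every $\bv v$.
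\end{proposition}

\begin{proof}
Treat the coordinates of $\bv v$ as indeterminates, and let $L$ be the algebraic closure of $\CC(\bv v)$. By \Cref{sec:critical}, the hypothesis is a Boolean combination of polynomial equations in $\bv v$. It holds on a dense set, so it holds at the generic point. That is, $T + c \in \K(\Phi(\bv v,\cdot))$ over $L$.

Every point in the closure of the image of a polynomial map is the limit of the map along a formal Laurent series \cite[Section 20.6]{BCS97}. So there is a $\bv w \in L((\delta))^k$ such that, with $\bv q = \nabla_{\bv w}\Phi(\bv v,\bv w)$,
\[
\Phi(\bv v,\bv w) = T + c + O(\delta), \qquad w_iq_j = O(\delta) \quad\text{for all } i,j.
\]
The derivations $\partial/\partial v_\alpha$ extend uniquely to $L$, and then to $L((\delta))$ by acting on coefficients. They never decrease the order of a series in $\delta$. Orders add under multiplication, so any derivative of $w_i$ times any derivative of $q_j$ is also $O(\delta)$.

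Let $Z = (\bv v,\bv w)$ and denote these derivations by subscripts. The chain rule gives
\begin{align*}
\Phi(Z)_{\alpha\beta\gamma} = {}& D^3\Phi[Z_\alpha,Z_\beta,Z_\gamma] + D\Phi[Z_{\alpha\beta\gamma}]\\
&+ D^2\Phi[Z_{\alpha\beta},Z_\gamma] + D^2\Phi[Z_{\alpha\gamma},Z_\beta] + D^2\Phi[Z_{\beta\gamma},Z_\alpha].
\end{align*}
Second derivatives of $\bv v$ vanish. Hence $D\Phi[Z_{\alpha\beta\gamma}] = \bv w_{\alpha\beta\gamma}\cdot\bv q$ and $D^2\Phi[Z_{\alpha\beta},Z_\gamma] = \bv w_{\alpha\beta}\cdot\bv q_\gamma$, and similarly for the last two terms. All four are $O(\delta)$, so
\[
D^3\Phi[Z_\alpha,Z_\beta,Z_\gamma] = T_{\alpha\beta\gamma} + O(\delta).
\]
The left side, indexed by $(\alpha,\beta,\gamma)$, is a restriction of $D^3\Phi$. It therefore has rank at most $R$ over $L((\delta))$. Any complex polynomial that vanishes on all complex tensors of rank at most $R$ also vanishes on this tensor. Setting $\delta = 0$ shows that the polynomial vanishes on $D^3T(\bv v)$ identically in $\bv v$.
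\end{proof}

\subsection{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of \Cref{thm:lower}]
Fix $F$ and $s$. There are finitely many possible values of $\mu$. So it is enough to prove the inequality for each $\mu$ attained by successful circuits over infinitely many primes. All asymptotics below are along these primes.

\Cref{prop:qubits} gives a product $W$ with $\E_{\bv u}\norm{\Pi_{\bv u}W\ket{\bv u,\bv 0}}^2 \ge p^{-1/5-o(1)}$. Take $\Phi,h,k$ from \Cref{prop:cubic}, and pass to infinitely many primes with the same $k$. For $\bv v = (\bv u,\bv z) \in \F_p^{N+r}$, define
\[
f_{\bv v} = \Phi(\bv v,\cdot) - T(\bv v), \qquad G_{\bv v} = p^{-h}S_{f_{\bv v}}, \qquad G = \E_{\bv v}\,G_{\bv v}.
\]
Up to a phase, $G_{\bv v}(\lambda)$ is a matrix entry of a contraction, so $\norm{G_{\bv v}} \le 1$. Since $\E_{\bv z}\, e(-\bv z\cdot F(\bv u))P_{\bv z} = \Pi_{\bv u}$, we have
\[
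G(1) = \E_{\bv u}\,\norm{\Pi_{\bv u}W\ket{\bv u,\bv 0}}^2 \ge p^{-1/5-o(1)}.
\]
The function $G$ is a multiple of $S_{\Phi-T}$, where $\Phi - T$ is viewed as a polynomial in $(\bv v,\bv w)$. Its degree and number of variables are bounded, so \Cref{thm:orth}(b) gives $\norm G^2 \ge p^{-2/5-o(1)}$. On the other hand, for independent $\bv v,\bv v'$, \Cref{thm:orth}(c) gives
\[
\norm G^2 = \E_{\bv v,\bv v'}\langle G_{\bv v},G_{\bv v'}\rangle \le \Pr\big[\K(f_{\bv v})\cap\K(f_{\bv v'}) \ne \emptyset\big] + O(p^{-1/2}).
\]
So this probability is at least $p^{-2/5-o(1)}$. Fix a $\bv v'$ for which the bound still holds. By \Cref{thm:orth}(a), a single element $c \in \K(f_{\bv v'})$ lies in $\K(f_{\bv v})$ for at least a $p^{-2/5-o(1)}$ fraction of $\bv v$. These points all belong to
\[
Y = \big\{\bv v \in \overline{\F}_p^{\,N+r} : T(\bv v) + c \in \K(\Phi(\bv v,\cdot))\big\}.
\]

By \Cref{sec:critical}, $Y$ is a Boolean combination of boundedly many equations of bounded degree. If it were not Zariski dense, it would lie in the zero set of the product of those defining polynomials that are nonzero. It would then contain only an $O(1/p)$ fraction of $\F_p^{N+r}$, by the Schwartz-Zippel lemma. Hence $Y$ is dense for large $p$.

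We have shown that the following sentence holds in $\overline{\F}_p$ for infinitely many $p$: there exist $c$ and a polynomial $\Phi$ of degree at most $3$ in $N+r+k$ variables, with cubic part a sum of $2\mu$ products of three linear forms, for which $Y$ is dense. The sentence is first-order, since density depends only on which of the defining polynomials vanish identically. By the Lefschetz principle it holds over $\CC$.

Finally, a product of three linear forms is a combination of four cubes:
\[
24xyz = (x+y+z)^3 - (x+y-z)^3 - (x-y+z)^3 + (x-y-z)^3.
\]
So $D^3\Phi$ has rank at most $8\mu$, and \Cref{prop:border} completes the proof.
\end{proof}

\begin{proof}[Proof of \Cref{cor:omega}]
We need only consider circuits of size at most $n^3$, so the threshold in \Cref{thm:lower} depends only on $n$. For $F = \bv{AB}$ we have $T = \tr(\bv{ABC})$. Restricting the three arguments of $D^3T$ to the $\bv A$, $\bv B$, and $\bv C$ coordinates gives the matrix multiplication tensor. Restriction does not increase border rank, so $\mu \ge n^\omega/8$.

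When $F$ is a scalar, $D^3T(\bv u,1)$ restricts to $D^3F(\bv u)$. This handles $\tr(\bv{ABC})$. For the other two problems we use the symmetric matrix from \cite{DM25},
\[
\bv M = \begin{pmatrix} \bv 0 & \bv X & \bv Z^T\\ \bv X^T & \bv 0 & \bv Y\\ \bv Z & \bv Y^T & \bv 0\end{pmatrix},
\]
with blocks of side $\lfloor n/3\rfloor$, padded with zeros. It has $\tr(\bv M^3) = 6\,\tr(\bv{XYZ})$ and $\tr(\bv M) = 0$. By Newton's identities, the cubic part of $\det(\bv I + \bv M)$ is $2\,\tr(\bv{XYZ})$. In both cases the third derivative at $\bv I$ restricts to a nonzero multiple of the matrix multiplication tensor of side $\lfloor n/3\rfloor$.

For the upper bounds, take classical circuits of size $O(n^{\omega+\eta})$ with rational constants and reduce them modulo $p$, using a fresh register for each intermediate value. For the determinant, use recursive block elimination \cite{Str69}. It fails only if a leading principal minor vanishes, which has probability $O(n^2/p)$.
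\end{proof}

\begin{proof}[Proof of \Cref{thm:dequant}]
Let $\epsilon$ be the success probability. There are no inversion gates, so \Cref{prop:qubits} gives a plain circuit $W$ of size $s' = O(s)$ whose average success probability is at least $\epsilon(s\log p)^{-O(s)}$. Call $\bv u$ \emph{good} if $W$ succeeds on $\bv u$ with probability greater than $d^{C_1s'}/p$. The fraction of good inputs is at least
\[
\epsilon\,(s\log p)^{-O(s)} - d^{C_1s'}/p \ >\ d^{s'}/p,
\]
provided the constant $C$ is large enough.

Let $\tilde F(\bv u)$ list the final positions of the output registers when the shadow of $W$ starts from $\bv x = (\bv u,\bv 0)$ and $\bxi = \bv 0$. Applying \Cref{prop:shadow} to each output register gives $\tilde F(\bv u) = F(\bv u)$ for every good $\bv u$. Each gate of the shadow is a polynomial map of degree at most $d$, so $\tilde F - F$ has degree at most $d^{s'}$. By the Schwartz-Zippel lemma, $\tilde F = F$ as polynomial maps.

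The shadow is a classical arithmetic circuit of size $O(s)$. It uses the three products $x_jx_k$, $\xi_ix_j$, and $\xi_ix_k$ for each multiplication gate. For an oracle gate it uses $g(\bv x)$ and the scaled gradient $\xi_i\nabla g(\bv x)$.

The scaling by $\xi_i$ takes one product per register read by the oracle. These products are included in the size bound $O(s)$, but we count them as part of the oracle call. When $t > 0$, the figure $3\mu$ in the theorem thus refers only to the multiplications outside the calls.
\end{proof}

\section{Conclusion and Open Questions}

Over large prime fields, adding Fourier transforms and quantum control to field arithmetic leaves the exponent of matrix multiplication equal to $\omega$. A quantum algorithm with a smaller exponent would have to exploit short words, approximate numerical answers, a different ring, or operations on words outside our gate set. Several questions remain.

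\begin{itemize}
\item How large must $p$ be in \Cref{thm:lower}? We lose control of the threshold when we compare characteristic $p$ with characteristic zero. It would be natural for $\log p = \poly(s)$ to suffice for $F$ of degree $\poly(s)$, as it does without inversions.
\item Do inversion gates give a quantum advantage for some other problem? \Cref{thm:lower} sees only third derivatives, and \Cref{thm:dequant} excludes inversions. In particular, neither settles the cost of computing $\bv A^{-1}\bv b$, a problem raised in \cite{DM25}.
\item What happens over large fields of small characteristic? There the Frobenius map is additive, and the tameness argument behind \Cref{thm:orth} fails.
\item Can quantum algorithms beat $n^\omega$ for matrices with $O(\log n)$-bit entries? Our method cannot address this case, since a circuit can then afford to read every digit of its input.
\end{itemize}

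\begin{thebibliography}{FKMS19}
\small
\bibitem[BBD82]{BBD82} A. Beilinson, J. Bernstein, and P. Deligne. Faisceaux pervers. \emph{Ast\'erisque} 100, 1982.
\bibitem[BCHK20]{BCHK20} M. Beverland, E. Campbell, M. Howard, and V. Kliuchnikov. Lower bounds on the non-Clifford resources for quantum computations. \emph{Quantum Sci. Technol.} 5, 2020.
\bibitem[BCS97]{BCS97} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem[Bin80]{Bin80} D. Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo} 17, 1980.
\bibitem[BK05]{BK05} A. Belov-Kanel and M. Kontsevich. Automorphisms of the Weyl algebra. \emph{Lett. Math. Phys.} 74, 2005.
\bibitem[BKW24]{BKW24} P. Beame, N. Kornerup, and M. Whitmeyer. Quantum time-space tradeoffs for matrix problems. \emph{STOC}, 2024.
\bibitem[BS83]{BS83} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 1983.
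\bibitem[BV97]{BV97} E. Bernstein and U. Vazirani. Quantum complexity theory. \emph{SIAM J. Comput.} 26, 1997.
\bibitem[BvDR08]{BvDR08} D. Bacon, W. van Dam, and A. Russell. Analyzing algebraic quantum circuits using exponential sums. Manuscript, 2008.
\bibitem[Con94]{Con94} A. Connes. \emph{Noncommutative Geometry}. Academic Press, 1994.
\bibitem[Del80]{Del80} P. Deligne. La conjecture de Weil II. \emph{Publ. Math. IH\'ES} 52, 1980.
\bibitem[DHH$^+$05]{DHH05} C. Dawson, H. Haselgrove, A. Hines, D. Mortimer, M. Nielsen, and T. Osborne. Quantum computing and polynomial equations over the finite field $\Z_2$. \emph{Quantum Inf. Comput.} 5, 2005.
\bibitem[DM25]{DM25} K. Doney and C. Musco. A note on fine-grained quantum reductions for linear algebraic problems. arXiv preprint, September 2025.
\bibitem[FKMS19]{FKMS19} \'E. Fouvry, E. Kowalski, Ph. Michel, and W. Sawin. Lectures on applied $\ell$-adic cohomology. \emph{Contemp. Math.} 740, 2019.
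\bibitem[HC19]{HC19} L. Heyfron and E. Campbell. A quantum compiler for qudits of prime dimension greater than 3. arXiv:1902.05634.
\bibitem[Hei83]{Hei83} J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.} 24, 1983.
\bibitem[JK03]{JK03} Z. Jelonek and K. Kurdyka. On asymptotic critical values of a complex polynomial. \emph{J. Reine Angew. Math.} 565, 2003.
\bibitem[JK14]{JK14} Z. Jelonek and K. Kurdyka. Reaching generalized critical values of a polynomial. \emph{Math. Z.} 276, 2014. arXiv:1203.0539.
\bibitem[Kat01]{Kat01} N. Katz. Sums of Betti numbers in arbitrary characteristic. \emph{Finite Fields Appl.} 7, 2001.
\bibitem[KGP26]{KGP26} K. Khoruzhii, P. Gel{\ss}, and S. Pokutta. Tensor decomposition for non-Clifford gate minimization. arXiv:2602.15285.
\bibitem[Lau87]{Lau87} G. Laumon. Transformation de Fourier, constantes d'\'equations fonctionnelles et conjecture de Weil. \emph{Publ. Math. IH\'ES} 65, 1987.
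\bibitem[Ope26]{Ope26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026.
\bibitem[Par95]{Par95} A. Parusi\'nski. On the bifurcation set of complex polynomial with isolated singularities at infinity. \emph{Compositio Math.} 97, 1995.
\bibitem[Str69]{Str69} V. Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.} 13, 1969.
\bibitem[VdN13]{VdN13} M. Van den Nest. Efficient classical simulations of quantum Fourier transforms and normalizer circuits over Abelian groups. \emph{Quantum Inf. Comput.} 13, 2013.
\bibitem[WZ25]{WZ25} D. Wan and D. Zhang. Betti number bounds for varieties and exponential sums. arXiv:2501.12623.
\end{thebibliography}

\appendix

\section{Proofs of the Exponential Sum Estimates}\label{app:sums}

Both estimates are trivial or vacuous for $p = 2$, so let $p$ be odd. We use $2$-adic sheaves and fix an isomorphism $\overline{\Q}_2 \cong \CC$. Let $\mathcal L(\varphi)$ be the Artin-Schreier sheaf with trace function $e(\varphi)$. Cohomology is taken over $\overline{\F}_p$. Besides base change and the Grothendieck trace formula, we use the following results.

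\begin{enumerate}
\item[(F1)] The Frobenius eigenvalues on $H^j_c(V,\mathcal L(\varphi))$ have modulus at most $p^{j/2}$ \cite{Del80}. If $V \subseteq \Aff^n$ is cut out by $r$ equations, and these equations and $\varphi$ have degree at most $d$, then the total dimension of these groups is at most $3^r\binom{n+r}{r}(2d+1)^n$ \cite[Theorem 1.3.10]{WZ25}. An earlier bound of this type is in \cite{Kat01}.
\item[(F2)] The Fourier-Deligne transform in one coordinate of $\Aff^m$ is an equivalence on perverse sheaves, so it preserves simple ones \cite[Section 1.3.2]{Lau87}.
\item[(F3)] If a simple perverse sheaf $M$ is not supported on a closed subvariety $H$, then the cohomology sheaf of $M|_H$ in degree $-j$ has support of dimension at most $j-1$ \cite[1.4.24]{BBD82}.
\item[(F4)] Let $U$ be the complement of at most $r$ geometric points in $\Aff^1_{\F_p}$. Let $\tau,\tau'$ be trace functions of tame, geometrically irreducible lisse sheaves on $U$ that are pure of weight $0$ and have rank at most $r$. Then $|\tau| \le r$ and, summing over $U(\F_p)$,
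\[
\sum|\tau(t)|^2 = p + O_r(\sqrt p), \qquad \sum\tau(t)e(\lambda t) = O_r(\sqrt p) \quad (\lambda \ne 0).
\]
Unless the two sheaves are geometrically isomorphic, $\sum\tau(t)\overline{\tau'(t)} = O_r(\sqrt p)$. These are the quasi-orthogonality relations that follow from \cite{Del80}; see \cite{FKMS19}.
\end{enumerate}

\begin{proof}[Proof of \Cref{thm:zeroone}]
After any prefix of the circuit containing $h$ Fourier gates, the state has the form
\[
p^{-h/2}\sum_{\bv w\in\F_p^h} e(\varphi(\bv w))\ket{X(\bv w)},
\]
for a polynomial $\varphi$ and a polynomial map $X : \Aff^h \to \Aff^m$. A shear composes $X$ with an automorphism of $\Aff^m$. A Fourier gate on register $j$ introduces a variable $w'$, adds $\pm X_j(\bv w)w'$ to $\varphi$, and replaces $X_j$ by $w'$.

Over $\overline{\F}_p$, set $M^\pm = RX_!\,\mathcal L(\pm\varphi)[h]$. Initially both are the skyscraper sheaf at the origin, which is simple and perverse. A shear pushes them forward along an automorphism. By base change and the projection formula, a Fourier gate applies a Fourier-Deligne transform in one coordinate. So by (F2), the final $M^+$ and $M^-$ are simple perverse sheaves.

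Let $H = \{x_i = 0\}$. If $M^+$ or $M^-$ is supported on $H$, the trace formula shows that all amplitudes outside $H$ vanish. The probability is then $1$.

Otherwise (F3) applies to both sheaves. The cohomology sheaf of $(M^+\otimes M^-)|_H$ in degree $-j$ is a sum of tensor products of cohomology sheaves in degrees $-j_1$ and $-j_2$ with $j_1 + j_2 = j$. Each has support of dimension at most $\min(j_1,j_2) - 1 \le j/2 - 1$, and so has no compactly supported cohomology above degree $j - 2$. Therefore $H^n_c(H,M^+\otimes M^-) = 0$ for $n > -2$.

Let $V = \{(\bv w,\bv w') : X(\bv w) = X(\bv w') \in H\}$ and $\Delta = \varphi(\bv w) - \varphi(\bv w')$. The K\"unneth formula identifies the group above with $H^{n+2h}_c(V,\mathcal L(\Delta))$. So the cohomology of $\mathcal L(\Delta)$ on $V$ vanishes above degree $2h-2$, and (F1) gives
\[
\Pr[x_i = 0] = p^{-h}\sum_{V(\F_p)} e(\Delta) \ \le\ \frac1p\sum_j \dim H^j_c(V,\mathcal L(\Delta)).
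\]
To bound the last sum, introduce a variable for the value written by each gate, in each of the two copies of the circuit. This presents $V$ by $O(s)$ equations of degree at most $d$ in $O(s)$ variables, and makes $\Delta$ quadratic. By (F1), the sum is $d^{O(s)}$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:orth}]
All constants depend only on $k$ and $d$. By \Cref{sec:critical}, each $\K(f)$ is either cofinite or of bounded size. Over $\CC$ the second case always holds, by \Cref{thm:fibration}. The Lefschetz principle now gives (a).

\smallskip
\noindent\emph{Step 1: for large $p$, the sheaves $R^jf_!\Q_2$ are lisse and tame of bounded rank on $U_f = \Aff^1\setminus\K(f)$.}
Let $\mathcal P$ be the affine space over $\Z[1/2]$ of polynomials of degree at most $d$. Let $\pi : \mathcal P\times\Aff^k \to \mathcal P\times\Aff^1$ be the map $(f,\bv w) \mapsto (f,f(\bv w))$. The finitely many nonzero sheaves $R^j\pi_!\F_2$ are constructible and commute with base change. In particular, their stalks have dimension at most some $r$. By \Cref{sec:critical}, the sets $\K(f)$ are the fibers of a constructible set $\K \subseteq \mathcal P\times\Aff^1$.

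Let $\mathcal Y \subseteq \mathcal P$ be an integral locally closed subscheme whose function field has characteristic zero, and embed that field in $\CC$. By \Cref{thm:fibration} and the comparison with singular cohomology, our sheaves are locally constant on the generic fiber of $(\mathcal Y\times\Aff^1)\setminus\K$. After replacing $\mathcal Y$ by a dense open subset, $\K$ is closed over $\mathcal Y$ and, by constructibility, the sheaves are locally constant on all of $(\mathcal Y\times\Aff^1)\setminus\K$. Noetherian induction covers $\mathcal P$ by finitely many such pieces and finitely many pieces of positive characteristic. We exclude the primes arising from the latter.

For all other $p$, each $R^jf_!\F_2$ is locally constant on $U_f$. The long exact sequences for the coefficients $\Z/2^n$ then show that $R^jf_!\Q_2$ is lisse there, of rank at most $r$. Its monodromy group embeds in $\mathrm{GL}_r(\Z_2)$, which is an extension of $\mathrm{GL}_r(\F_2)$ by a pro-$2$ group. For $p > 2^r$ this group has no nontrivial pro-$p$ subgroup. So the sheaf is tame at every point, including infinity.

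\smallskip
\noindent\emph{Step 2: decomposing $S_f$.}
Let $N_f(t)$ be the number of $\bv w \in \F_p^k$ with $f(\bv w) = t$. On $U_f(\F_p)$, the trace formula writes $N_f$ as a signed sum of the trace functions of the irreducible constituents, over $\overline{\Q}_2$, of the sheaves from Step 1. Each constituent is pure \cite{Del80}, so its trace function is a multiple of one of weight $0$.

A constituent that is geometrically reducible is induced from a proper extension of $\F_p$, and has trace zero on $U_f(\F_p)$. Among the others, geometrically trivial ones have constant trace, and geometrically isomorphic ones have proportional traces. Collecting terms and correcting the values on $\K(f)$, we obtain
\[
N_f = c_0 + \sum_j c_j\tau_j \qquad\text{on all of } \F_p,
\]
with $O(1)$ terms and complex coefficients $c_j$. Each $\tau_j$ is of one of two kinds:
\begin{itemize}
\item the trace function, extended by zero, of a geometrically nontrivial sheaf on $U_f$ as in (F4), with no two of these sheaves geometrically isomorphic;
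\item $\sqrt p$ times the indicator of a point of $\K(f)\cap\F_p$, with no point repeated.
\end{itemize}
Let $\hat\tau_j(\lambda) = p^{-1/2}\sum_t\tau_j(t)e(\lambda t)$. By (F4), $\hat\tau_j(\lambda) = O(1)$ for every $\lambda$; at $\lambda = 0$ this uses orthogonality to the trivial sheaf. Also by (F4), $p^{-1}\sum_t\tau_i\overline{\tau_j} = \bv 1[i=j] + O(p^{-1/2})$. For terms of the second kind, both estimates are immediate. Applying Plancherel's identity and dropping the term $\lambda = 0$ gives
\[
\langle\hat\tau_i,\hat\tau_j\rangle = \bv 1[i=j] + O(p^{-1/2}).
\]
On $\F_p^*$ we have $S_f = \sqrt p\sum_j c_j\hat\tau_j$. Hence, for large $p$,
\begin{equation}\label{eq:norm}
\norm{S_f}^2 \ge \frac p2\sum_j|c_j|^2.
\end{equation}
Since $|S_f(1)| = O(\sqrt p\sum_j|c_j|)$, this proves (b).

\smallskip
\noindent\emph{Step 3: disjoint critical values.}
Suppose $\K(f)\cap\K(g) = \emptyset$, and write $S_g = \sqrt p\sum_j c'_j\hat\tau'_j$ in the same way. The two decompositions have no point indicator in common.

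Suppose a sheaf from the first were geometrically isomorphic on $U_f\cap U_g$ to a sheaf from the second. It would then be unramified on $U_f\cup U_g = \Aff^1$ and tame at infinity. The tame fundamental group of the affine line over $\overline{\F}_p$ is trivial, so the sheaf would be geometrically trivial. Such sheaves were excluded.

Thus (F4), applied on $U_f\cap U_g$, and Plancherel's identity give $\langle\hat\tau_i,\hat\tau'_j\rangle = O(p^{-1/2})$ for all $i,j$. It follows that $|\langle S_f,S_g\rangle| = O\big(\sqrt p\,\sum_i|c_i|\sum_j|c'_j|\big)$. Together with \eqref{eq:norm} for $f$ and for $g$, this proves (c).
\end{proof}

\end{document}
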